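# Beyond Local Steps: Optimal Nonsmooth Stochastic Optimization in Fixed Dimension via Randomized Path Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic gradients are needed to find a $(\delta,\varepsilon)$-Goldstein stationary point of a Lipschitz nonconvex function in a fixed dimension $d$. In high dimension the optimal rate is $\delta^{-1}\varepsilon^{-3}$. We show that in every fixed dimension the dependence on $1/\delta$ can be made polylogarithmic, and we find the exact power of $1/\varepsilon$ that this costs. It is $2$ for $d\le 3$ and
$$\frac{d(d-1)}{2d-3}\qquad\text{for } d\ge 3 .$$
The algorithm never observes a function value. It recovers values by integrating gradients sampled at random points of a tree, and it alternates between probing with random two-dimensional fractals and enclosing a sublevel set. The lower bound applies to all randomized algorithms. It matches the upper bound up to logarithmic factors once $\delta\le\varepsilon^{C_d\log\log(1/\varepsilon)}$, and up to an arbitrarily small loss in the exponent when $\delta$ is a large fixed power of $\varepsilon$. The same exponent holds for smooth Lipschitz objectives if the smoothness constant may enter only logarithmically.

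## 1 Introduction

Many objectives in machine learning are neither convex nor smooth, and they are accessed only through noisy gradients. The standard goal for such an objective is a $(\delta,\varepsilon)$-stationary point: some convex combination of gradients within distance $\delta$ of the point should have norm at most $\varepsilon$ (Goldstein, 1977; Zhang et al., 2020). The guarantee describes the point itself only when $\delta$ is small, so the cost of shrinking $\delta$ matters.

In high dimension this cost is understood. With the Lipschitz constant and the initial gap set to one, $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients suffice, and this is optimal (Cutkosky et al., 2023). The factor $1/\delta$ comes from taking steps of length about $\delta$. In low-dimensional convex optimization, cutting-plane methods replace such steps by a search over scales. Whether nonconvex problems allow something similar has been studied for smooth objectives with exact oracles (Vavasis, 1993; Bubeck and Mikulincer, 2020; Chewi et al., 2023). For nonsmooth objectives in dimension $d\ge2$, all bounds that we know of are polynomial in $1/\delta$.

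Noise adds an obstacle. A search over scales compares function values at distant points, and a stochastic gradient oracle reveals no values. However, the gradient at a uniformly random point of a segment gives an unbiased estimate of the change along that segment. The cost of an accurate estimate is quadratic in the length. As a result, a whole two-dimensional set can be evaluated for about the price of one distant point. Our algorithm is built on this fact.

We prove that $\varepsilon^{-\gamma_d}\operatorname{polylog}(1/\delta\varepsilon)$ queries suffice, with $\gamma_d$ as follows.

| $d$ | 1, 2, 3 | 4 | 5 | 6 | 7 | any $d\ge3$ |
|---|---|---|---|---|---|---|
| $\gamma_d$ | $2$ | $12/5$ | $20/7$ | $10/3$ | $42/11$ | $d(d-1)/(2d-3)$ |

For $d\le5$, this improves on $\delta^{-1}\varepsilon^{-3}$ even when $\delta$ is constant. We also prove that $\gamma_d$ is optimal in every dimension: any smaller power of $1/\varepsilon$ forces a polynomial dependence on $1/\delta$.

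## 2 Related Work

### 2.1 Nonsmooth Nonconvex Optimization

Zhang et al. (2020) gave the first dimension-free rates for Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal stochastic rate, and Kornowski (2026) proved the same lower bound for exact gradients in high dimension. In low dimension, Davis et al. (2022) use cutting planes to choose each step. They need $\widetilde O(d\,\delta^{-1}\varepsilon^{-2})$ exact queries.

Sampling a random point of a segment is a tool of Zhang et al. (2020) and Cutkosky et al. (2023). Bian et al. (2026, Theorem 1) use a weighted form of this one-draw estimate to recover the area under a demand curve.

### 2.2 Stationary Points in Fixed Dimension

For smooth functions and exact oracles, this line of work begins with Vavasis (1993). Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) trap the gradient flow with hyperplanes. Two recent preprints show that gradient descent is optimal among randomized algorithms for $d\ge7$ (arXiv:2612.39689) and, up to logarithms, exactly for $d\ge6$ (arXiv:2612.42959). These are the closest lower bounds to ours. They fix the smoothness constant and have no noise, whereas here the smoothness is unbounded and the oracle is stochastic.

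Several ingredients of our proofs are borrowed.

- The traps of Section 5 adapt the unreachability invariant of Hollender and Zampetakis (2023), a form of Ekeland's (1974) principle.
- Sampling before descending is due to Aldous (1983), and local search by separators to Llewellyn et al. (1989).
- Lemma 2 is a discrete case of the classical link between tree percolation and capacity (Lyons, 1992).
- Hidden valleys appear in the lower bounds of Vavasis (1993) and Bubeck and Mikulincer (2020). Revealing a gradient component only with small probability is the device of Arjevani et al. (2023).

### 2.3 Organization

Section 3 states the problem. Section 4 develops the tools for estimating function values, and Section 5 combines them into the algorithm. Section 6 gives the upper and lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

## 3 Problem Formulation

An algorithm makes adaptive, possibly randomized queries about an unknown $f:\mathbb R^d\to\mathbb R$ and then outputs a point. Only queries are counted. The constants $c,C$, and those hidden in $O(\cdot)$, depend only on $d$.

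**Assumption 1 (Objective).** The function $f$ is $G$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Oracle).** A query at $x$ returns a fresh random vector $g(x)$ with $\mathbb E\|g(x)\|^2\le G^2$. If $f$ is differentiable at $x$, then $\mathbb E\,g(x)=\nabla f(x)$.

**Definition 1 (Goldstein stationarity).** Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. The point $x$ is *$(\delta,\varepsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\varepsilon$.

After rescaling, the problem depends only on
$$\kappa=G/\varepsilon\ge 2\qquad\text{and}\qquad N=\Delta/(\delta\varepsilon).$$
Let $\mathsf T_d(\kappa,N)$ be the least number of queries with which some algorithm finds a $(\delta,\varepsilon)$-stationary point, with probability at least $2/3$, on every instance. In this notation the dimension-free rate is $N\kappa^2$.

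Call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. The following standard reduction (see Lin et al., 2022) lets us work with smooth functions whose constant $L$ may be very large.

**Proposition 1.**

(i) Let $f_\delta(x)=\mathbb E f(x+\delta Y)$, with $Y$ uniform in the unit ball. Then $f_\delta$ is $G$-Lipschitz and $(dG/\delta)$-smooth, and its gap is at most $\Delta+G\delta$. Moreover, $\nabla f_\delta(x)\in\partial_\delta f(x)$, and $g(x+\delta Y)$ satisfies Assumption 2 for $f_\delta$.

(ii) If $f$ is $L$-smooth and $x$ is $(\delta,\varepsilon)$-stationary, then $\|\nabla f(x)\|\le\varepsilon+L\delta$.

The proof is in Appendix A.1.

### 3.1 Baseline Solution: Hyperplane Cuts

A trapping method shrinks a box of side $r$ by evaluating $f$ on hyperplanes to accuracy about $\varepsilon r$. For a Lipschitz function this needs a grid of spacing $r/\kappa$, and hence $\kappa^{d-1}$ points per cut. To reach an exponent near $d/2$, we replace hyperplanes by much smaller surfaces adapted to $f$.

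## 4 Path Integral Representation and Estimation

In this section and the next, $d\ge3$, $G=1$, and $f$ is $L$-smooth. If $\zeta$ is uniform on $[0,1]$, then
$$f(b)-f(a)=\mathbb E\big\langle g\big(a+\zeta(b-a)\big),\,b-a\big\rangle, \tag{1}$$
and the random variable on the right has second moment at most $\|b-a\|^2$.

Take a cube divided into $\rho^d$ closed *cells* of diameter $\tau/2$, where $\rho$ is a power of two. Put $\ell=1+\log_2\rho$. A *block* is a dyadic subcube $Q$, and its side $s(Q)\in\{1,2,4,\dots,\rho\}$ is measured in cells. The *weight* of a set $E$ of cells is
$$\mathrm{wt}(E)=\sum_{Q\text{ containing a cell of }E}s(Q)^2 .$$

**Lemma 1 (Evaluation).** Suppose points of the cube are requested adaptively, with $O(1)$ points per cell, and let $E$ be the set of their cells. All differences of $f$ between requested points can be estimated within $\tau$ using $O(\mathrm{wt}(E)\,\ell^2\log(1/\beta))$ queries. The failure probability is $O(\beta\rho^d)$.

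*Proof.* Join the center of each block to the centers of its children, and join each requested point to the center of its cell. A segment entering a block of side $s$ has length at most $s\tau$, and a final segment has length at most $\tau$.

When a segment is first needed, estimate its increment from (1) by a median of $O(\log(1/\beta))$ averages, each of $O(s^2\ell^2)$ fresh draws. The error exceeds $\tau/(2\ell)$ with probability at most $\beta$. Each requested point is reached from the center of the cube by $\ell$ segments, so its value relative to the center is known within $\tau/2$. ∎

Call a set $B$ of cells *spread* if every block $Q$ contains at most $s(Q)^{d-2}$ cells of $B$. A *probe* is a random set of cells generated as follows: keep four uniformly chosen children of the cube, then four children of each kept block, and so on down to the cells. Every probe has weight $\ell\rho^2$.

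**Lemma 2 (Probing).** A probe contains a cell of a given spread set $B$ with probability at least $|B|\rho^{2-d}/\ell$.

Probes therefore find any set that has a large spread subset. Sets without one can be enclosed cheaply by the following *flood*. Its input is a test that labels cells as low or not, together with a low seed cell.

> Start with $B$ equal to the seed. Call a block $Q$ *full* if it contains exactly $s(Q)^{d-2}$ cells of $B$. Let $E$ be the set of cells that meet the boundary of some full block, and test every cell of $E$. If one of them is low and lies in no full block, add it to $B$ and repeat. Otherwise stop.

**Lemma 3 (Flooding).** Let $\omega\ge1$, and suppose that no spread set of low cells has more than $\omega^{d-2}$ elements. Then every full block has side at most $\omega$, and the final set $E$ satisfies
$$\mathrm{wt}(E)\le C\ell^2\big(\rho^d\omega^{2-d}+\omega^{d-1}\big).$$

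Lemmas 2 and 3 are proved in Appendices A.2 and A.3.

**Example 1.** Suppose the low cells form one block of side $\omega$. Up to logarithms, probes find it at cost $\rho^d/\omega^{d-2}$, and the flood encloses it at cost $\omega^{d-1}$. The two costs agree at $\omega=\rho^{d/(2d-3)}$, where both equal $\rho^{\gamma_d}$. The hard instances in our lower bound are chains of basins of this size.

## 5 Escaping or Shrinking a Trap

Set
$$J=\big\lceil\log_2(2+16L\Delta/\varepsilon^2)\big\rceil,\qquad \eta=\frac{\varepsilon}{4J},\qquad \omega=\eta^{-d/(2d-3)}.$$
Let $\rho$ be the least power of two that is at least $128\sqrt d/\eta$, and let $\beta=c\rho^{-d-2}$ for a small constant $c$. For $0\le j\le J$, define a radius, a slope and a *gain*:
$$r_j=\frac{2^j\varepsilon}{4L},\qquad \lambda_j=\frac\varepsilon2-j\eta,\qquad \Gamma_j(x,y)=f(x)-f(y)-\lambda_j\|x-y\| .$$
The gains satisfy
$$\Gamma_j(x,z)\ge\Gamma_j(x,y)+\Gamma_j(y,z),\qquad \Gamma_j(x,y)=\Gamma_{j-1}(x,y)+\eta\|x-y\|. \tag{2}$$

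**Definition 2 (Trap).** A pair $(U,x)$ is a *$j$-trap* if $U$ is open, $x\in U$, and $\Gamma_j(x,z)<0$ for all $z\in\partial U$.

The procedure $\mathrm{Escape}_j(U,x)$ receives a $j$-trap. It either halts the entire algorithm at a point of gradient norm at most $\varepsilon$, or returns a point
$$y\in U\quad\text{with}\quad \Gamma_j(x,y)\ge0\quad\text{and}\quad\|y-x\|\ge r_j . \tag{3}$$
The algorithm is the single call $\mathrm{Escape}_J(\mathbb R^d,0)$.

**Level $0$.** Compute an estimate $\hat g$ of $\nabla f(x)$ with error at most $\varepsilon/8$. If $\|\hat g\|\le7\varepsilon/8$, halt and output $x$. Otherwise return $x-r_0\hat g/\|\hat g\|$.

**Level $j\ge1$.** Put $\tau=\eta r_{j-1}/8$. Let $\mathcal C$ be the cube centered at $x$ that consists of $\rho^d$ cells of diameter $\tau/2$. Its side is at least $4r_j$. Lemma 1 supplies estimates $\hat\Gamma$ of $\Gamma_j$ within $\tau$.

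For an open set $U$, a *representative* of a cell is any point of $U$ in that cell. The operation $\mathrm{Best}(U,y,E)$ takes one representative from each cell of $E$ that meets $U$, and finds the one that maximizes $\hat\Gamma(y,\cdot)$. It returns that point if the maximum is at least $\tau$, and returns $y$ otherwise. The procedure has four steps.

1. **Probe.** Let $E_0$ be the union of $\lceil\ell(\rho/\omega)^{d-2}\ln(1/\beta)\rceil$ independent probes. Set $x_1=\mathrm{Best}(U,x,E_0)$.
2. **Descend.** Set $x_2=\mathrm{Escape}_{j-1}(U,x_1)$. If $\|x_2-x\|\ge r_j$, return $x_2$.
3. **Flood.** Call a cell low if it meets $U$ and its representative $z$ has $\hat\Gamma(x_2,z)\ge-2\tau$. Flood from a cell containing $x_2$, obtaining $E$. If a low cell of $E$ meets $\partial\mathcal C$, return its representative.
4. **Shrink.** Let $V$ be the union of the full blocks, and put $U'=U\cap\operatorname{int}V$. Set $x_3=\mathrm{Best}(U',x_2,E)$ and $x_4=\mathrm{Escape}_{j-1}(U',x_3)$. Choose a full block $Q$ containing $x_4$, and call $\mathrm{Escape}_{j-1}(U'\cap\operatorname{int}Q,\,x_4)$.

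The last trap is too small to escape from, so a call that reaches Step 4 never returns. For this reason the recursion has only $O(J^2)$ calls, although one call may make three others.

## 6 Theoretical Analysis

Recall that $\gamma_d=2$ for $d\le3$ and $\gamma_d=d(d-1)/(2d-3)$ for $d\ge3$.

### 6.1 Upper Bound

**Theorem 1.** For every $d\ge1$,
$$\mathsf T_d(\kappa,N)\le C\,\kappa^{\gamma_d}\log^{\gamma_d+8}(2+\kappa+N).$$

The proof is in Appendix B. Both the radius $\delta$ and the gap $\Delta$ enter only through the logarithm.

### 6.2 Lower Bound

**Theorem 2.** For every $d\ge1$, every $\kappa\ge C$, and every integer $K\ge1$ with $N\ge\kappa^{K+2}$,
$$\mathsf T_d(\kappa,N)\ge c\,\kappa^{\gamma_d(1-e^{-K/(20d)})}.$$
The constants do not depend on $K$.

The proof is in Appendix C. Together, the theorems identify the exponent.

**Corollary 1.**

(i) If $\kappa\ge C$ and $N\ge\kappa^{3+20d\ln\ln\kappa}$, then
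$$c\,\kappa^{\gamma_d}\le\mathsf T_d(\kappa,N)\le C\,\kappa^{\gamma_d}\log^{\gamma_d+8}N .$$

(ii) For every $b<\gamma_d$, there is $b'>0$ such that $\mathsf T_d(\kappa,N)$ is not $O(\kappa^bN^{b'})$.

*Proof.* For (i), take $K=\lceil20d\ln\ln\kappa\rceil$. For (ii), fix $K$ so that the exponent in Theorem 2 exceeds $b$, set $N=\kappa^{K+2}$, and take $b'$ small. ∎

Both theorems are proved through smooth functions. They therefore also hold, with $N=L\Delta/\varepsilon^2$, for finding a point with $\|\nabla f(x)\|\le\varepsilon$ when $f$ is $L$-smooth and Assumptions 1 and 2 hold.

### 6.3 Exact Oracles

Most of the exponent is unavoidable even without noise.

**Proposition 2.** Let $d\ge4$, and suppose that each query returns $f(x)$ and $\nabla f(x)$ exactly. Then Theorem 2 holds with $d(d-1)/(2d-1)$ in place of $\gamma_d$.

This exponent is less than $0.7$ below $\gamma_d$. The proof is in Appendix D.

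## 7 Conclusions and Implications

In fixed dimension, the Goldstein radius can be made very small at polylogarithmic cost, using stochastic gradients alone. The optimal power of $1/\varepsilon$ for doing so is $\gamma_d$, which grows like $d/2+1/4$.

The result has limits. The constants and the powers of the logarithm grow with $d$. The noise in the lower bound has a bounded second moment, as Assumption 2 requires, but it is not uniformly bounded. Finally, when $N$ is a small power of $\kappa$, local methods can be cheaper, and we do not determine the joint dependence on $N$ and $\kappa$ in that range.

## Appendix A. Auxiliary Results

### A.1 Proof of Proposition 1

By Rademacher's theorem and dominated convergence, $\nabla f_\delta(x)=\mathbb E\nabla f(x+\delta Y)$. This vector lies in the compact convex set $\partial_\delta f(x)$. The same formula gives the Lipschitz bound and the claim about the oracle.

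The divergence theorem gives $\nabla f_\delta(x)=(d/\delta)\,\mathbb E[f(x+\delta Y')Y']$, with $Y'$ uniform on the unit sphere. This proves the smoothness bound. The gap bound follows from $f_\delta(0)\le f(0)+G\delta$ and $\inf f_\delta\ge\inf f$.

For (ii), every element of $\partial_\delta f(x)$ is within $L\delta$ of $\nabla f(x)$. ∎

### A.2 Proof of Lemma 2

Let $X$ count the cells of $B$ in the probe. Each cell is kept with probability $\rho^{2-d}$, so $\mathbb EX=|B|\rho^{2-d}$.

The events that two different children of a kept block are kept are negatively correlated. Hence two cells whose smallest common block has side $s$ are both kept with probability at most $\rho^{2-d}s^{2-d}$. Therefore
$$\mathbb EX^2\le\sum_{e\in B}\rho^{2-d}\sum_{Q\supseteq e}|\{e'\in B:e'\subseteq Q\}|\;s(Q)^{2-d}\le\ell\,\mathbb EX .$$
The claim follows from $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

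### A.3 Proof of Lemma 3

A cell is added only when no block containing it is full. So $B$ stays spread, and $|B|\le\omega^{d-2}$. It follows that there are at most $(\omega/s)^{d-2}$ full blocks of side $s$, and none with $s>\omega$.

Let $n_r$ be the number of blocks of side $r$ that contain a cell of $E$. For $r>\omega$, we have $n_rr^2\le(\rho/r)^dr^2\le\rho^d\omega^{2-d}$.

Now let $r\le\omega$, and measure distances in cells in the maximum norm. Call a full block *small* if its side is less than $r$. Let $X$ be the union of the seed and the boundaries of the full blocks that are not small.

*Blocks near $X$.* The number of blocks of side $r$ within distance $3r$ of $X$ is at most
$$C+C\sum_{r\le s\le\omega}(\omega/s)^{d-2}(s/r)^{d-1}\le C(\omega/r)^{d-1},$$
where $s$ runs over powers of two.

*Blocks far from $X$.* Every small full block is joined to $X$ by a chain of intersecting small full blocks. This holds by induction on time. A block becomes full when one of its cells is added; that cell is itself a full block, and it is either the seed or meets the boundary of an earlier full block.

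Let $P$ be a block of side $r$ that contains a cell of $E$ and is farther than $3r$ from $X$. Then $P$ meets a small full block. The chain from that block to $X$ contains blocks of total side at least $r$ within distance $2r$ of $P$. Each small block is counted for $O(1)$ choices of $P$. The total side of all small full blocks is at most
$$\sum_{s<r}\omega^{d-2}s^{3-d}\le\ell\,\omega^{d-2}.$$
So there are at most $C\ell\omega^{d-2}/r$ such blocks $P$.

Since $d\ge3$ and $r\le\omega$, the two counts give $n_rr^2\le C\ell\omega^{d-1}$. Summing over the $\ell$ values of $r$ completes the proof. ∎

## Appendix B. Proof of Theorem 1: Upper Bound

For $d<3$, add coordinates on which $f$ does not depend. By Proposition 1(i) and rescaling, it then suffices to analyze the algorithm of Section 5, with $J=O(\log(2+\kappa+N))$.

We use two consequences of (2). A $j$-trap is also a $(j-1)$-trap. If $(U,x)$ is a $j$-trap, $y\in U$ and $\Gamma_j(x,y)\ge0$, then $(U,y)$ is a $j$-trap.

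### B.1 Failure Events

In a call at level $j\ge1$, give each cell that meets $U$ the *score* $\sup\Gamma_j(x,z)$, where $z$ ranges over the points of $U$ in the cell. The scores are fixed before the probes are drawn.

Call a spread set *large*, if it has more than $\omega^{d-2}$ cells. Let $\theta$ be the greatest number such that the cells of score at least $\theta$ contain a large spread set, if there is such a number. By Lemma 2, $E_0$ misses this set with probability at most $\beta$. Outside that event:

> $(\ast)$ The cells whose score exceeds every score in $E_0$ contain no large spread set.

If $\theta$ does not exist, $(\ast)$ is automatic. We analyze the run until $(\ast)$ or one of the estimates first fails.

### B.2 Correctness

We prove the specification (3) by induction on $j$.

*Level $0$.* On halting, $\|\nabla f(x)\|\le\varepsilon$. Otherwise, along the segment of length $r_0$ in direction $-\hat g$, the derivative of $f$ is at most $-3\varepsilon/4+Lr_0=-\lambda_0$. So $\Gamma_0(x,\cdot)\ge0$ on the whole segment, which therefore cannot meet $\partial U$.

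*Level $j\ge1$.* Write $\Gamma=\Gamma_j$. The function $\Gamma(y,\cdot)$ is $2$-Lipschitz, so it varies by at most $\tau$ on a cell. Consequently $y'=\mathrm{Best}(U,y,E)$ satisfies
$$\Gamma(y,y')\ge0,\qquad \Gamma(y,z)\le\Gamma(y,y')+3\tau\quad\text{for all }z\in U\text{ lying in a cell of }E. \tag{4}$$
By (2) and (3), a recursive call that returns achieves a gain $\Gamma$ of at least $\eta r_{j-1}=8\tau$. In particular,
$$\Gamma(x,x_2)\ge\Gamma(x,x_1)+8\tau\ge8\tau. \tag{5}$$
A return in Step 2 thus satisfies (3). If there is no such return, then $x_2\in\mathcal C$.

The test in Step 3 has two properties.

(a) Every cell containing a point $z\in U$ with $\Gamma(x_2,z)\ge0$ passes it. In particular, the seed is low.

(b) The representative $z$ of a low cell has $\Gamma(x_2,z)\ge-3\tau$. By (2) and (5), $\Gamma(x,z)\ge\Gamma(x,x_1)+5\tau$.

By (b) and (4), low cells outscore every cell of $E_0$. So $(\ast)$ gives the hypothesis of Lemma 3. Also by (b), a point returned in Step 3 has positive gain. Its distance from $x$ is at least $2r_j-\tau/2\ge r_j$, so (3) holds.

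Suppose Step 4 is reached. We claim that $\Gamma(x_2,z)<0$ for every $z\in U\cap\partial V$. Such a point lies on the boundary of a full block, so every cell containing it is in $E$. If $\Gamma(x_2,z)\ge0$, all these cells are low by (a). Since Step 3 did not return, $z\notin\partial\mathcal C$, so these cells cover a neighborhood of $z$. Since the flood stopped, they all lie in $V$. This contradicts $z\in\partial V$ and proves the claim.

Because $x_2\in V$ and $\Gamma(x_2,x_2)=0$, the claim gives $x_2\in U'$. Because $\partial U'\subseteq\partial U\cup(U\cap\partial V)$, the pair $(U',x_2)$ is a $j$-trap. So are $(U',x_3)$ and, unless the algorithm has halted, $(U',x_4)$.

Let $z\in U'$ lie on the boundary of a full block. By (2) and (4),
$$\Gamma(x_4,z)\le\Gamma(x_2,z)-\Gamma(x_2,x_4)\le3\tau-8\tau<0 .$$
Hence $x_4\in\operatorname{int}Q$, and $(U'\cap\operatorname{int}Q,x_4)$ is a $j$-trap. By Lemma 3 and $\omega\le1/\eta$, its diameter is at most $\omega\tau/2<r_{j-1}$. By induction, the last call cannot return, so it halts the algorithm.

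Finally, $\lambda_Jr_J>\Delta$, so no point satisfies (3) for the initial call. The algorithm therefore halts at a point of gradient norm at most $\varepsilon$.

### B.3 Query Count

A call at level $j\ge1$ that returns makes exactly one recursive call. It therefore consists of $j+1$ calls in all. At any moment there is at most one unfinished call at each level, and it has at most two finished subcalls. So the number of calls started is at most
$$\sum_{j=0}^J(1+2j)=(J+1)^2=O(\rho^2).$$
Each call fails with conditional probability $O(\beta\rho^d)$. By the choice of $\beta$, the total failure probability is at most $1/3$.

Both $\rho^d\omega^{2-d}$ and $\omega^{d-1}$ are $O(\eta^{-\gamma_d})$. In one call, the probes and the flood therefore have total weight $O(\eta^{-\gamma_d}\ell^2\log(1/\beta))$. By Lemma 1, the call makes $O(\eta^{-\gamma_d}\log^6\rho)$ queries. A call at level $0$ needs $O(\varepsilon^{-2}\log(1/\beta))$ queries, using coordinatewise medians of averages. The total is
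$$O\big(J^2(J/\varepsilon)^{\gamma_d}\log^6(J/\varepsilon+2)\big).$$
Stopping the algorithm when it exceeds this budget proves the theorem. ∎

## Appendix C. Proof of Theorem 2: Lower Bound

We construct $(\varepsilon/\delta)$-smooth instances on which it is hard to find a point of gradient norm at most $2\varepsilon$. This suffices by Proposition 1(ii).

### C.1 Dimensions at Most Three

Let $\mu=4\delta$ and $f_\pm(x)=4\varepsilon\sqrt{\mu^2+(x_1\mp\mu)^2}$. These functions are $(\varepsilon/\delta)$-smooth and have gap at most $7\delta\varepsilon$. The two sets $\{\|\nabla f_\pm\|\le2\varepsilon\}$ are disjoint.

Let the oracle return $\nabla f_\pm/p$ with probability $p=16/\kappa^2$, and zero otherwise. With at most $1/(4p)$ queries, all answers are zeroed with probability at least $3/4$. For a uniformly random sign, the success probability is then at most $5/8<2/3$.

### C.2 Parameters

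From now on $d\ge4$, $n=d-1$ and $\gamma=\gamma_d$. Let $A$ be a large number, and put
$$s=A^{d/(2d-3)}\in[A^{1/2},A^{4/5}],\qquad\text{so that}\qquad s^{-n}=s^{d-2}A^{-d}=A^{-\gamma}. \tag{6}$$
With $\alpha=1/(20d)$, $M_0=1$ and $Z_0=A^\gamma$, define
$$M_k=\lceil Z_{k-1}^{\alpha}\rceil,\qquad Z_k=Z_{k-1}/M_k,\qquad \Pi_k=M_0M_1\cdots M_k=A^\gamma/Z_k .$$
Fix a large constant $Z_*$. If $Z_k<Z_*$ for some $k<K$, replace $K$ by the first such $k$. Since $Z_k\le Z_{k-1}^{1-\alpha}$, in either case
$$\Pi_K\ge c\,A^{\gamma(1-e^{-\alpha K_0})}, \tag{7}$$
where $K_0$ is the original value of $K$.

The numbers $Z_0,\dots,Z_{K-1}$ are at least $Z_*$, and each is at most half of its predecessor. Also $M_{k-1}\le2Z_{k-1}^{2\alpha}$, which gives
$$M_{k-1}M_k^{d+1}\Pi_kA^{-\gamma}=\frac{M_{k-1}M_k^{d+2}}{Z_{k-1}}\le CZ_{k-1}^{(d+4)\alpha-1}\le CZ_{k-1}^{-0.9}.$$
For large $Z_*$, we conclude that $4\le M_k\le2A^{1/20}$ for $k\ge1$, and
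$$\sum_{k=1}^K\frac1{M_k}\le\frac14,\qquad \sum_{k=1}^K\big(M_{k-1}M_k^{d+1}\Pi_kA^{-\gamma}\big)^{1/2}\le C. \tag{8}$$

Define widths, depths and thin radii by
$$W_1=A,\qquad W_k=\frac{AW_{k-1}}{sM_k},\qquad D_k=M_kW_k,\qquad u_k=\frac{D_k}{A}.$$
Then $u_{k+1}=W_k/s$. For large $A$, we have
$$1\le u_k\le W_k/s\le W_k/100,\qquad D_{k-1}\le W_k/100,\qquad D_K\le A^{K+1}.$$

Take a tree whose root has level $K$, in which each node of level $k\ge1$ has $M_k$ ordered children. It has $\Pi_K$ leaves. Number the nodes in depth-first preorder. Each child $v$ of a level-$k$ node $P$ receives two independent *offsets*: a vector $\xi_v$ uniform in the ball of radius $W_k/2$ in $\mathbb R^n$, and a delay $\theta_v$ uniform in $[0,W_k]$. Its *center* is $c_v=c_P+\xi_v$, and the root has center $0$.

### C.3 The Hard Function

Write points as $(t,y)\in\mathbb R\times\mathbb R^n$, and call $t$ time. Let $\phi(z)$ equal $1$ for $\|z\|\le1$, equal $\cos^2(\frac\pi2(\|z\|-1))$ for $1\le\|z\|\le2$, and vanish elsewhere. Its gradient is Lipschitz, and
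$$\|\nabla\phi\|=\pi\sqrt{\phi(1-\phi)}.$$

A *well* is a term $h(t)\,\phi\big((y-c(t))/w(t)\big)$, with depth $h$, center $c$ and radius $w$. At each time there is one *active* well, and there may be several *frozen* wells. Set
$$F(t,y)=b(t)+\chi(y)-\sum\text{wells},\qquad \chi(y)=\int_0^{\|y\|}\min\{1,(r-W_K)_+\}\,dr,$$
where $b(t)=t$ for $t\ge0$.

The wells follow a recursive schedule. Throughout it, their total depth grows at rate $2$, and the growth goes to the active well. The *episode* of a leaf is empty. The episode of a node $v$ of level $1\le k<K$ has five phases.

1. **Open.** Widen the active well from radius $u_{k+1}$ to $W_k$. Then split it. Depth $W_k$ stays active, and the rest becomes the frozen well of $v$, with center $c_v$ and radius $W_k$.
2. **Narrow.** Reduce the active radius to $u_k$.
3. **Visit.** For each child $v'$ in order, move the active center to $c_{v'}$, wait for time $\theta_{v'}$, run the episode of $v'$, and wait for time $W_k-\theta_{v'}$.
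4. **Widen.** Increase the active radius to $u_{k+1}$.
5. **Merge.** Transfer the whole depth of the frozen well of $v$ to the active well.

Each change of radius, move and transfer in this list lasts time $W_k$ and follows the interpolation $3x^2-2x^3$.

The root runs only phases 2 and 3, from time $0$ to a time $t_*$. For $t\le0$, the active well has center $0$ and radius $W_K$, with $h(-1)=W_K$ and $h'(t)=2(1+t)_+$; in this range $b'=h'-1$. For $t\ge t_*$, its center and radius are fixed, and $h'(t)=2(t_*+1-t)_+$. The *terminal region* is the support of the active well at times $t\ge t_*$.

Episodes have deterministic lengths. By induction, the length at level $k$ is at most
$$4W_k+M_k(2W_k+W_k)\le4D_k .$$

Assign level $k$ to the frozen well of a node of level $k-1$. Assign to the active well the level of the lowest node currently in phases 2–4, or level $K$ outside $[0,t_*]$. The schedule has the following properties.

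**(F1)** A well of level $k$ has depth at most $10D_k$ and radius $w\in[u_k,W_k]$. Its center and radius change at speed $O(1)$, and $|h'|\le CD_k/w$. Hence its gradient has norm at most $CD_k/w\le CA$.

**(F2)** On $[0,t_*]$, the active well satisfies $2\le h'\le C(h/w)^2$. Outside merges this holds because $h'=2$ and $h\ge W_k\ge w$. During the merge of a node of level $k-1$, we have $h/w\ge W_{k-1}/u_k=s$ and $h'\le CD_k/W_{k-1}=CA/s\le Cs^2$.

**(F3)** During phases 3–5 of a node $v$ of level $k$, the active well and the frozen wells of proper descendants of $v$ are supported in $\{\|y-c_v\|<W_k\}$. Indeed, their centers are within $0.51W_k$ of $c_v$, and their radii are at most $W_k/100$. On this ball the frozen well of $v$, or $\chi$ if $v$ is the root, is constant in $y$. During phase 2, the active well is centered at $c_v$.

By (F3), at most two wells have a nonzero gradient at any one point.

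**Lemma 4.** The function $F$ is $CA$-Lipschitz and $CA$-smooth, and $F(0)-\inf F\le CA^{K+1}$. Outside the terminal region, $\|\nabla F\|\ge c$.

*Proof.* Splitting changes neither $F$ nor its gradient, so $F$ is $C^1$. The Lipschitz and gap bounds follow from (F1) and $b\ge-1$. All radii and transition times are at least $1$, so (F1) also bounds the second derivatives by $CA$ almost everywhere.

Let $\psi$ be the value of $\phi$ in the active well, and let $m=(h/w)\pi\sqrt{\psi(1-\psi)}$ be the norm of that well's gradient in $y$. Where $m>0$, (F3) shows that the other contributions to $\nabla_yF$ vanish or point in the same direction. Hence $\|\nabla_yF\|\ge m$.

For $0\le t\le t_*$, write $\partial_tF=\sigma+O(m)$. Here $\sigma$ collects $b'$ and the changes of depth, and the remainder comes from the motion of the active well. If $\psi=0$, then $\sigma\ge1$, because frozen depths never increase. If $\psi>0$, a merging well has $\phi=1$ at the point and loses depth at rate $h'-2$. So, in or outside a merge,
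$$\sigma=-1+h'(1-\psi).$$
If $|\sigma|\ge1/2$, then $\|\nabla F\|\ge\max\{m,\frac12-Cm\}\ge c$. If $|\sigma|<1/2$, then $1/(2h')<1-\psi<3/4$. In that case $m\ge\pi(h/w)/\sqrt{8h'}\ge c$ by (F2).

For $t<0$ and $\|y\|\ge W_K+1$, we have $\|\nabla_yF\|\ge1$. For $t<0$ and smaller $\|y\|$, we have $\psi\ge3/4$, so $\partial_tF=-1+h'(1-\psi)\le-1/2$. For $t>t_*$, we have $\partial_tF=1$ outside the terminal region. ∎

### C.4 The Oracle

At a query point, let $g_i$ be the gradients of the wells, using right derivatives in time at phase boundaries. Put $a_i=\min\{1,\|g_i\|^2/A^2\}$. The oracle draws a fresh $\zeta$ uniform on $[0,1]$ and returns
$$\nabla(b+\chi)-\sum_{i:\ \zeta<a_i}g_i/a_i .$$
This is unbiased. Its second moment is at most $CA^2$, because at most two $g_i$ are nonzero and each has norm at most $CA$.

A node $v$ *owns* its frozen well. It also owns the active well from the midpoint of the move to $c_v$ until the midpoint of the move to $c_{v+1}$. For the root this period starts at $-\infty$, and for the last node it ends at $+\infty$. The wells owned by $v$ depend only on the offsets of nodes up to $v+1$.

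A query *touches* $v$ if $\zeta<a_i$ for a well owned by $v$. We count the algorithm's output as one more query. It touches the last node if it lies in the terminal region, and otherwise touches nothing.

Let $I_v$ be the time interval during which a node in the subtree of $v$ owns the active well. All wells owned by this subtree exist only during $I_v$. The interval is determined by the delays of the proper ancestors of $v$. Intervals of nodes at the same level are disjoint.

Call a node *regular* if neither it nor any ancestor is a last child.

**Lemma 5.** Let $v$ be a child of a regular node $P$ of level $k$. Conditionally on the offsets of the nodes before $v$, a query at any fixed point touches the subtree of $v$ with probability at most
$$p_k=C\,M_{k-1}M_k^d\,A^{-\gamma}.$$

*Proof.* First suppose that the time of the query is in $I_v$ but outside the episode of $v$. The subtree then owns only the active well. Because $P$ is regular, $I_v$ contains no phase 4 or 5 of a proper ancestor of $P$. So the active radius is at most $W_k/s$. The active center is a term independent of $\xi_v$, plus $\xi_v$ times a coefficient of at least $1/2$. The support therefore contains the query with probability at most $(8/s)^n=CA^{-\gamma}$. This case also covers the output.

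Next, the episode of $v$ has length at most $4M_{k-1}W_{k-1}$ for $k\ge2$, and is empty for $k=1$. Over the choice of $\theta_v$, it contains the time of the query with probability at most $4M_{k-1}W_{k-1}/W_k$.

Condition on this event and on all offsets except $\xi_v$. Each well owned by the subtree is translated by $\xi_v$, and has level $j\le k$ and radius $w\le W_{k-1}$. By (F1), it causes a touch with probability at most
$$C\Big(\frac{w}{W_k}\Big)^n\frac{D_j^2}{w^2A^2}\le C\,\frac{W_{k-1}^{n-2}D_j^2}{W_k^nA^2}.$$
There are at most two wells of each level, and the $D_j$ grow geometrically. So this case contributes at most
$$CM_{k-1}\Big(\frac{W_{k-1}}{W_k}\Big)^{d-2}\frac{M_k^2}{A^2}=CM_{k-1}M_k^d\,s^{d-2}A^{-d}.$$
Now apply (6). ∎

### C.5 Counting Queries

Consider an algorithm that makes at most $q$ queries, including its output. Let $q_v$ count the queries whose time lies in $I_v$. Let $\mathcal E_v$ be the event that some query touches a node numbered $v-1$ or higher, and that the first such query touches the subtree of $v$.

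For $v$ as in Lemma 5, we claim that
$$\Pr(\mathcal E_v)\le2\sqrt{p_k\,\mathbb Eq_v}. \tag{9}$$
To see this, run the algorithm with the same randomness, but omit from the answers all wells owned by nodes $v-1$ and higher. This run depends only on the offsets of nodes before $v$. It makes the same queries as the real run, up to and including the first query that touches an omitted node.

Fix $m>0$. If $\mathcal E_v$ holds and $q_v\le m$, then one of the first $\lfloor m\rfloor$ queries of the modified run in $I_v$ touches the subtree of $v$. By Lemma 5 and Markov's inequality, $\Pr(\mathcal E_v)\le mp_k+\mathbb Eq_v/m$. Optimizing over $m$ gives (9).

Let $\mathcal Z$ be the set of leaves $z$ such that $z$ and $z+1$ are both regular. These two nodes are then sibling leaves. By (8), $|\mathcal Z|\ge\Pi_K/2$. Let $\mathcal S$ be the event that the output lies in the terminal region. For every $z\in\mathcal Z$,
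$$\mathbf 1_{\mathcal S}\le q_z+q_{z+1}+\sum_{P\text{ an ancestor of }z}\ \sum_{v\text{ a child of }P}\mathbf 1_{\mathcal E_v}. \tag{10}$$
Indeed, suppose that $\mathcal S$ holds and $q_z=q_{z+1}=0$. The first query that touches a node numbered at least $z$ then touches some node $z'\ge z+2$. Among $z'$ and its ancestors, let $v$ be the one nearest the root with $v\ge z+2$. Then $\mathcal E_v$ holds. The subtree of the parent of $v$ is a range of consecutive numbers that contains $z+1$. So this parent is an ancestor of $z+1$, and hence of $z$.

Average (10) over $\mathcal Z$ and take expectations. A node of level $k$ has $\Pi_k$ leaves below it. There are $\Pi_K/\Pi_{k-1}$ nodes of level $k-1$, and their counts $q_v$ sum to at most $q$. By (9) and the Cauchy–Schwarz inequality,
$$\Pr(\mathcal S)\le\frac{4q}{\Pi_K}+\sum_{k=1}^K\frac{4\Pi_k}{\Pi_K}\sqrt{\frac{p_k\,q\,\Pi_K}{\Pi_{k-1}}}=\frac{4q}{\Pi_K}+4\sqrt{\frac q{\Pi_K}}\sum_{k=1}^K\sqrt{p_kM_k\Pi_k}.$$
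The last sum is $O(1)$ by (8). Thus $\Pr(\mathcal S)\ge2/3$ requires $q\ge c\,\Pi_K$. Since $\Pi_K\ge A^{\alpha\gamma}$ is large, discounting the output changes only the constant.

### C.6 Rescaling

Let $c_1\le1$ be the gradient lower bound in Lemma 4. Choose $C_1\ge1$ so that $C_1A$ bounds the Lipschitz constant, the smoothness and the oracle's root mean square, and $C_1A^{K+1}$ bounds the gap. Set
$$A=\frac{c_1\kappa}{3C_1},\qquad \mu=\kappa\delta,\qquad f(x)=\frac{3\varepsilon\mu}{c_1}\,F(x/\mu),$$
and rescale the oracle in the same way.

Then $f$ is $G$-Lipschitz, and Assumption 2 holds. The smoothness is at most $G/\mu=\varepsilon/\delta$, and the gap is at most $G\mu A^K\le\delta\varepsilon\kappa^{K+2}\le\Delta$. Outside the rescaled terminal region, $\|\nabla f\|\ge3\varepsilon$.

An algorithm that succeeds with probability $2/3$ on every instance also does so on average over the offsets. It therefore makes at least $c\,\Pi_K$ queries, and (7) completes the proof. ∎

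## Appendix D. Proof of Proposition 2: Exact Oracles

Repeat Appendices C.2–C.6 with
$$\gamma=\frac{d(d-1)}{2d-1},\qquad s=A^{d/(2d-1)}\in[A^{1/2},A^{4/5}].$$
In place of (6), we now have $s^{-n}=(s/A)^d=A^{-\gamma}$.

Say that a query touches a node whenever it lies in the support of a well that the node owns. A well whose support does not contain the query affects neither the value nor the gradient. So only Lemma 5 needs checking.

Its first case is unchanged. In its second case, all wells owned by the subtree are supported within distance $2W_{k-1}$ of $c_v$. The probability of a touch is therefore at most
$$CM_{k-1}\Big(\frac{W_{k-1}}{W_k}\Big)^{d}=CM_{k-1}M_k^d\,(s/A)^d=CM_{k-1}M_k^d\,A^{-\gamma},$$
as required. ∎
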